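\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\us}{\underline{s}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sE}{\mathsf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\bf\large On the detection boundary of goodness-of-fit tests in high-dimensional probabilistic principal component analysis}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A probabilistic principal component model with $m$ components asserts that the $p-m$ smallest eigenvalues of a covariance matrix are equal. We determine how large a departure from this model must be to be detectable from $n$ Gaussian observations, when the noise variance is unknown and the components have arbitrary strengths. Departures are measured in squared relative Frobenius norm. We first find the minimax detection boundary up to constants for every $0\le m\le p-2$, assuming only that $p=O(n-m-1)$. We then find its exact value when $m\to\infty$ and $m/p\to0$: it is $C_*\,pm/(n\log^4m)$, where $C_*\approx79.9$ is given by elliptic integrals. Both boundaries are attained by a minimum-distance test built on the Mar\v cenko--Pastur equation. As an application, we show that the likelihood ratio test misses the boundary by a factor of order at least $\log^4m$, with or without its high-dimensional correction.
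\end{abstract}

\section{Introduction}

Principal component analysis keeps $m$ directions of a $p$-dimensional data set and treats the rest as noise. Whether the rest really is noise can be tested within the model of probabilistic principal component analysis (PPCA),
\[
x_i=\Lambda f_i+e_i+\mu,\qquad i=1,\dots,n .
\]
Here $f_i\sim\mathcal N(0,I_m)$ and $e_i\sim\mathcal N(0,\sigma^2I_p)$ are independent, and $\mu$, $\sigma^2$ and the $p\times m$ matrix $\Lambda$ are unknown. We assume throughout that the $x_i$ are independent $\mathcal N(\mu,\Sigma)$ vectors, and denote the eigenvalues of $\Sigma$ by $\ell_1\ge\dots\ge\ell_p>0$. The goodness-of-fit hypothesis is
\[
\cH_0:\ \Sigma=\Lambda\Lambda'+\sigma^2I_p,\qquad\text{that is,}\qquad \ell_{m+1}=\dots=\ell_p .
\]
The matrix $\Lambda$ is unrestricted, so its columns may be very large, small or zero. We measure the \emph{misfit} of the model by
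\begin{equation}\label{misfit}
D_m(\Sigma)=\min_{\Sigma_0\in\cH_0}\big\|\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I_p\big\|_F^2
=\min_{v>0}\sum_{i>m}\Big(\frac{\ell_i}{v}-1\Big)^2 .
\end{equation}
The second equality is checked in Subsection 4.5.

For fixed $p$, the standard procedure is the likelihood ratio test (LRT) of Bartlett (1950) and Lawley (1956). Its chi-squared theory concerns points where the $m$ components stand clear of the noise. Near such a point, the test detects a misfit of order $(p-m)/n$.

The chi-squared approximation breaks down when $p$ is comparable to $n$. Passemier, Li and Yao (2017) correct the bias of the estimated noise variance and obtain a corrected LRT. They take $p/n\to c<1$, a fixed $m$, and components above the threshold $\sigma^2\sqrt c$ at which they separate from the noise eigenvalues. Schott (2006) and Virta (2021) study a quadratic statistic, with $m$ fixed and diverging components. Optimality is well understood for $m=0$. Cai and Ma (2013) show that the detection boundary for $\Sigma=I_p$ is of order $p/n$, and Onatski, Moreira and Hallin (2013) find the power envelope against one weak component.

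These results leave open how well the fit of a model with $m$ components can be checked by any method. For $m\le p/2$, the case $m=0$ and the chi-squared theory both suggest a boundary of order $p/n$. The cost of estimating $\Lambda$ suggests $pm/n$. The difficulty is that the null hypothesis may contain many components too weak to be seen individually, and together they can imitate a misfit.

The aim of this paper is to settle the question. Theorem 1 gives the order of the boundary for all $m$, from the test of sphericity to the test that the two smallest eigenvalues coincide. For $m\le p/2$ it is $p(m+1)/\{n\log^4(m+2)\}$, so neither guess is right. Theorem 2 gives the exact constant when $1\ll m\ll p$. The optimal test does not estimate the components. It asks whether some spectrum of the form allowed by $\cH_0$ nearly solves the empirical Mar\v cenko--Pastur equation. To our knowledge, even the order of the boundary was unknown for growing $m$.

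The closest earlier results concern other models. Carpentier and Verzelen (2019) find the separation rate for testing that a Gaussian mean vector has at most a given number of nonzero coordinates. Th\'epaut and Verzelen (2021) find, up to logarithmic factors, the rates for estimating Schatten norms of a matrix observed in noise of known variance. Fanizza, O'Donnell and Wadhwa (2026) prove that testing the rank of a $d$-dimensional quantum state takes $d^{2-o(1)}$ copies.

Several of our tools are also borrowed. Fitting a population spectrum to the Mar\v cenko--Pastur equation by convex optimization is due to El Karoui (2008), and the use of contour integrals to recover population quantities follows Mestre (2008). Priors with matching moments go back to Lepski, Nemirovski and Spokoiny (1999), and the Chebyshev priors in Theorem 1 are of the kind used by Wu and Yang (2019). The exact constant needs two further ingredients. One is a pair of L\'evy processes in which extra noise variance is traded against weak components. The other is an extremal problem for entire functions, which we solve with the classical discriminant of Lam\'e's equation.

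Section 2 defines the test and states the main results. Section 3 applies them to the LRT. The proofs are in Section 4, and Section 5 concludes.

\section{Main results}

Write $N=n-1$, $c_n=p/N$ and $k=p-m$. Our only condition on the dimensions is that, for a constant $C_0\ge1$,
\begin{equation}\label{dims}
0\le m\le p-2,\qquad p\le C_0(N-m).
\end{equation}
This covers fixed $p$, the case $p/n\to0$, and $p/n\to c$ for any $c>0$. It implies $c_n\le C_0$ and $N-m\ge N/(1+C_0)$.

For $\alpha\in(0,1/2)$, the \emph{detection boundary} $D^*_\alpha(n,p,m)$ is the infimum of the numbers $D$ for which some test rejects with probability at most $\alpha$ everywhere on $\cH_0$, and with probability at least $1-\alpha$ whenever $D_m(\Sigma)\ge D$.

We first define the test. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $S_n=N^{-1}\sum_i(x_i-\bar x)(x_i-\bar x)'$. For $\Im z>0$, put
\[
\us(z)=-\frac{1-c_n}{z}+\frac1N\sum_{j=1}^p\frac1{\lambda_j-z},\qquad w(z)=-\frac1{\us(z)} .
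\]
For a positive measure $H$ of mass $p$ on $(0,\infty)$, the residual of the Mar\v cenko--Pastur equation is
\[
\cE_H(z)=\sum_{j=1}^p\frac{z}{z-\lambda_j}-\int\frac{w(z)}{w(z)-\ell}\,dH(\ell).
\]
Given constants $A\ge2$ and $b>0$, set
\begin{gather*}
\cK_A=\{x\in\mathbb C:\ |x|\le A,\ \Im x\ge1/A\},\qquad z_v(x)=v(1+c_n+\sqrt{c_n}\,x),\\
\mathcal I=\big\{v>0:\ |\log(\lambda_{m+1}/v)|\le b\sqrt{c_n},\ \ \lambda_p\ge v(1-b\sqrt{c_n})\big\}.
\end{gather*}
The set $\mathcal I$ is a rough range for the noise variance. The test statistic is
\[
T_n=\inf_{v\in\mathcal I}\ \inf_{\nu}\ \max_{x\in\cK_A}\sqrt{c_n}\,\big|\cE_{k\delta_v+\nu}(z_v(x))\big| ,
\]
where $\nu$ ranges over the positive measures of mass $m$ on $[v,\infty)$ and $\inf\emptyset=\infty$. For each $v$, the minimization over $\nu$ is a convex problem. The \emph{minimum-distance test} rejects $\cH_0$ when $T_n\ge B$, for a constant $B$.

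\begin{theorem}\label{T1}
Let $\alpha\in(0,1/2)$ and
\[
R(n,p,m)=\frac pn\,\min(m+1,\,p-m)\left\{\frac{\log\big(ep/(p-m)\big)}{\log(m+2)}\right\}^4 .
\]
There is a constant $C=C(\alpha,C_0)$ such that, under \eqref{dims},
\[
C^{-1}R(n,p,m)\le D^*_\alpha(n,p,m)\le C\,R(n,p,m).
\]
The upper bound is attained by the minimum-distance test with $A=2$ and with $b$ and $B$ depending only on $\alpha$ and $C_0$.
\end{theorem}

For bounded $m$ the boundary is of order $p/n$, as for sphericity. It grows like $pm/(n\log^4m)$ up to $m=p/2$. The logarithmic gain then fades, and it disappears once $p-m\le p^{1-\delta}$ for a fixed $\delta>0$.

The theorem can also be read as a sample size. Suppose that $m=p/2$ and that the last $p/2$ eigenvalues have a small coefficient of variation $\gamma$. Then order $p/(\gamma^2\log^4p)$ observations are necessary and sufficient to reject the model, provided this number exceeds $p$. For $m=0$ the corresponding number is $1/\gamma^2$.

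The exact constant involves elliptic integrals. For a modulus $\kappa\in(0,1)$, let $d_\kappa(\varphi)=(1-\kappa^2\sin^2\varphi)^{1/2}$ and
\begin{equation}\label{ell}
\sK=\int_0^{\pi/2}\frac{d\varphi}{d_\kappa},\qquad
\sE=\int_0^{\pi/2}d_\kappa\,d\varphi,\qquad
h=\int_0^{\pi/2}\Big(\sK d_\kappa-\frac{\sE}{d_\kappa}\Big)_+d\varphi .
\end{equation}
Define
\[
C_*=\frac{\pi^4}{16}\ \sup_{0<\kappa<1}\left\{\frac{\sK(\sK-\sE)}{\sinh h}\right\}^2 .
\]
Numerical evaluation gives $C_*\approx79.9$, reached near $\kappa^2=0.89$. The proofs do not use these values.

\begin{theorem}\label{T2}
Assume that $m\to\infty$, $m/p\to0$ and $p/n$ stays bounded. Then, for every $\alpha\in(0,1/2)$,
\[
D^*_\alpha(n,p,m)=\{C_*+o(1)\}\,\frac{p\,m}{n\log^4m}.
\]
For each $\delta>0$, there are constants $A,b,B$ such that the minimum-distance test eventually has level $\alpha$, and power at least $1-\alpha$ whenever $D_m(\Sigma)\ge(C_*+\delta)pm/(n\log^4m)$.
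\end{theorem}

The constant does not depend on $\alpha$, so the transition is sharp. Above the boundary both error probabilities can be made to vanish. Below it, no test is asymptotically better than guessing in the worst case. The hardest alternatives are themselves PPCA models. They have more than $m$ components, all below the separation threshold, and a slightly smaller noise variance than the null models they imitate.

\section{Application to the likelihood ratio test}

The LRT rejects $\cH_0$ for large values of
\[
U_n=-\sum_{j>m}\log\frac{\lambda_j}{\widehat\sigma^2},\qquad \widehat\sigma^2=\frac1k\sum_{j>m}\lambda_j .
\]
When $c_n\to c\in(0,1)$, Theorem \ref{T2} says that a misfit of order $m/\log^4m$ can be detected. The LRT can miss a misfit of order $m$.

\begin{theorem}\label{T3}
Assume that $c_n\to c\in(0,1)$, $m\to\infty$ and $m/p\to0$, and put $d(c)=\sqrt c-\log(1+\sqrt c)$. Let $u_n$ be constants with $\sup_{\cH_0}\P(U_n>u_n)\le\alpha$. For each $a\in(0,4)$ there are covariance matrices with $D_m(\Sigma)\sim a\,d(c)\,m$ under which
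\[
U_n\le u_n-(2-a/2)\,d(c)\,m+o_P(m).
\]
In particular, the power of the LRT against them tends to zero.
\end{theorem}

Correcting for the strengths of the components does not repair this. In the centering derived in the proof of Theorem 3 of Passemier, Li and Yao (2017), components of strengths $a_i=\ell_i/\sigma^2-1$ lower $U_n$, to first order, by $\sum_{i\le m}\{c/a_i-\log(1+c/a_i)\}$. Their estimates of the $a_i$ take values in $[\sqrt c,\infty)$, where this sum is at most $d(c)m$. For $a<2$, the power still tends to zero when $u_n$ is lowered by any data-dependent amount up to $d(c)m$.

\section{Proofs}

In Subsections 4.1--4.3 and 4.5 we write $c$ for $c_n$. The letter $C$ denotes positive constants that may change from line to line. They depend on fixed parameters such as $\alpha$, $C_0$ and $A$, but never on $n,p,m$ or $\Sigma$. The three lemmas below are proved in Subsection 4.5.

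\subsection{Useful results from random matrix theory and Lam\'e's equation}

\begin{proposition}[Davidson and Szarek, 2001, Theorem II.13]\label{DS}
Let $a\le a'$ and $x>0$. With probability at least $1-2e^{-x^2/2}$, all the singular values of an $a\times a'$ standard Gaussian matrix lie within $\sqrt a+x$ of $\sqrt{a'}$.
\end{proposition}

\begin{lemma}\label{pilot}
There is $b=b(\alpha,C_0)$ such that, under \eqref{dims} and for every $\Sigma$, with probability at least $1-\alpha/2$,
\begin{equation}\label{G1}
|\log(\lambda_{m+1}/\ell_{m+1})|\le b\sqrt c,\qquad |\lambda_p/\ell_p-1|\le b\sqrt c .
\end{equation}
\end{lemma}

Let $H_\Sigma=\sum_{i=1}^p\delta_{\ell_i}$. The next lemma is proved by standard resolvent methods (Bai and Silverstein, 2010). We need it without any bound on $\|\Sigma\|$ or any lower bound on $c$.

\begin{lemma}\label{MP}
Assume \eqref{dims} and $\ell_{m+1}=1$. For fixed $M\ge1$, let $\mathcal Z_M=\{z:|z-1|\le M\sqrt c,\ \Im z\ge\sqrt c/M\}$. Then:
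\begin{itemize}
\item[(i)] on the event \eqref{G1}, $|w(z)-z|\le C\sqrt c$ for all $z\in\mathcal Z_M$;
\item[(ii)] $\E\sup_{z\in\mathcal Z_M}\sqrt c\,|\cE_{H_\Sigma}(z)|\le C$.
\end{itemize}
\end{lemma}

With the notation \eqref{ell}, put $t=4\sK(\sK-\sE)$. As $\kappa$ runs over $(0,1)$, $t$ increases continuously from $0$ to $\infty$. We may therefore define
\[
\varepsilon(t)=t^2/\sinh^2h,\qquad \varepsilon_*=\sup_{t>0}\varepsilon(t),\qquad\text{so that}\qquad C_*=(\pi/4)^4\varepsilon_* .
\]

\begin{proposition}[Hermite, Ince]\label{Lame}
Let $\Delta(y)$ be half the trace of the monodromy matrix, over the period $2\sK$, of
\[
-\psi''+2\kappa^2\operatorname{sn}^2(x,\kappa)\,\psi=\Big(\kappa^2+\frac{\sE}{\sK}+\frac{y}{4\sK^2}\Big)\psi .
\]
Then $\Delta$ is a real entire function, and
\begin{equation}\label{asym}
\Delta(y)=\cos\sqrt y+O\big(|y|^{-1/2}e^{|\Im\sqrt y|}\big),\qquad |y|\to\infty .
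\end{equation}
The zeros of $\Delta'$ are real and simple. They are $0<y_1<y_2<\cdots$, with $y_1>y_0:=t$. Moreover, $\Delta(0)=-\cosh2h$ and $\Delta(y_j)=(-1)^{j+1}$ for $j\ge0$.
\end{proposition}

This collects three classical facts; see Magnus and Winkler (1966, Chapters 2 and 7) and Whittaker and Watson (1927, Chapter 23). First, the discriminant of any Hill equation has the asymptotics \eqref{asym}, and its derivative has one simple zero in each spectral gap, open or collapsed, and no other zeros. Second, the only finite open gap of the equation above is the energy interval $(1,1+\kappa^2)$, whose right end is $y=t$. Third, Hermite's solution gives $\Delta=-\cosh\{2\int_0^a(\sK\operatorname{dn}^2-\sE)\}$ at energy $\kappa^2+\operatorname{dn}^2a$, for $0\le a\le\sK$. This is minimal at $y=0$, where it equals $-\cosh2h$.

The next lemma supplies both sides of Theorem \ref{T2}. Part (i) is used for the test and part (ii) for the priors.

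\begin{lemma}\label{extremal}
Fix $t>0$, and let $F=t^2(\Delta+\cosh2h)/(\cosh2h-1)$.
\begin{itemize}
\item[(i)] We have $F(0)=0$ and $|F(y)|\le Ce^{|\Im\sqrt y|}$ on $\mathbb C$. Also $F(y)\ge\{\min(y,t)\}^2$ on $\R$, $F\le t^2+\varepsilon(t)$ on $[0,\infty)$, and $F(y)/y^2\to\infty$ as $y\to-\infty$.
\item[(ii)] There are positive numbers $\omega_*,\omega_0,\omega_1,\dots$ such that
\[
\sum_{j\ \mathrm{odd}}\omega_j=1,\qquad \sum_{j\ \mathrm{even}}\omega_j=1+\frac{\varepsilon(t)}{t^2},
\]
and such that, for all large $Y$ and every bounded holomorphic $\varphi$ on $\mathcal P_Y=\{y:|\Im\sqrt y|\le Y\}$,
\begin{equation}\label{quad}
\Big|\sum_{j\ge0}(-1)^j\omega_j\{\varphi(y_j)-\varphi(0)\}-\omega_*\varphi'(0)\Big|\le\frac{Ce^{-Y}}{Y}\sup_{\mathcal P_Y}|\varphi| .
\end{equation}
\end{itemize}
\end{lemma}

Finally, we record an elementary bound. If $s$ of the last $k$ eigenvalues of $\Sigma$ are at least $1+a$ and the other $k-s$ equal $1$, then
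\begin{equation}\label{twolevel}
D_m(\Sigma)\ge\frac{s(k-s)}{k}\Big(\frac a{1+a}\Big)^2 .
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

\noindent{\bf Level of the test.} We allow any fixed $A\ge2$, for later use. The test is scale invariant, so assume $\ell_{m+1}=1$. Take $b$ from Lemma \ref{pilot}. The points $z_v(x)$ with $x\in\cK_A$ and $|\log v|\le2b\sqrt c$ all lie in $\mathcal Z_M$ for some constant $M$. By Lemma \ref{MP}(ii) and Markov's inequality, there is a constant $B$ such that, with probability at least $1-\alpha/2$,
\begin{equation}\label{G2}
\sup_{z\in\mathcal Z_M}\sqrt c\,|\cE_{H_\Sigma}(z)|<B .
\end{equation}
Let $\mathcal G$ be the event that \eqref{G1} and \eqref{G2} hold. Then $\P(\mathcal G)\ge1-\alpha$ for every $\Sigma$. Under $\cH_0$, the choice $v=1$ and $\nu=\sum_{i\le m}\delta_{\ell_i}$ shows that $T_n<B$ on $\mathcal G$. Hence the test has level $\alpha$.

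For the upper bound, it remains to show that $D_m(\Sigma)\le CR(n,p,m)$ whenever $\mathcal G$ holds and $T_n<B$. This part of the argument is deterministic.

\medskip
\noindent{\bf Consequences of acceptance.} Choose $v\in\mathcal I$ and $H=k\delta_v+\nu$ such that $\sqrt c\,|\cE_H(z_v(x))|<B$ on $\cK_A$. By \eqref{G1}, $|\log v|\le2b\sqrt c$. Rescale by putting
\[
\theta_i=\frac{\ell_i/v-1}{\sqrt c},\qquad \zeta(x)=\frac{w(z_v(x))/v-1}{\sqrt c},
\]
and let $\tilde\nu$ be the image of $\nu$ on this scale. It is a measure of mass $m$ on $[0,\infty)$. By \eqref{misfit},
\begin{equation}\label{Dtheta}
D_m(\Sigma)\le c\sum_{i>m}\theta_i^2 .
\end{equation}
We have $\ell_{m+1}/v\le e^{2b\sqrt c}$ and $\ell_p/v\ge(1-b\sqrt c)/(1+b\sqrt c)$. So there is a constant $\Theta\ge1$ with
\[
-\Theta\le\theta_p\le\theta_{m+1}\le\Theta .
\]

Since $\us$ is the Stieltjes transform of a probability measure, $|\us|^2\le\Im\us/\Im z$. Thus $\Im w(z)\ge\Im z$, and $\Im\zeta(x)\ge\Im x$ on the upper half-plane. Lemma \ref{MP}(i) gives $|\zeta|\le C$ on $\cK_A$. Define
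\[
\Phi(\zeta)=\sum_{i=1}^p\frac1{\zeta-\theta_i}-\frac k\zeta-\int\frac{d\tilde\nu(\theta)}{\zeta-\theta}.
\]
At $z=z_v(x)$ and $\zeta=\zeta(x)$ we have $\sqrt c\,(\cE_H-\cE_{H_\Sigma})=(1+\sqrt c\,\zeta)\Phi(\zeta)$. Also $|1+\sqrt c\,\zeta|\ge\Im\zeta/|\zeta|\ge1/C$. Hence $|\Phi|\le C$ on $\zeta(\cK_A)$.

Let $\cD\subset\zeta(\cK_A)$ be a closed Jordan domain with smooth boundary. Call $f$ \emph{admissible} if it is real on $\R$, vanishes at $0$, and is holomorphic at every point of the Riemann sphere outside the interiors of $\cD$ and of its mirror image. Cauchy's formula writes $f(\theta)-f(\infty)$ as an integral of $f(\zeta)/(\zeta-\theta)$ over the two boundaries. Integrate it against $\sum_i\delta_{\theta_i}-k\delta_0-\tilde\nu$, which has total mass zero. The bound on $\Phi$ gives, for every admissible $f$,
\begin{equation}\label{key}
\sum_{i=1}^pf(\theta_i)\le m\sup_{\theta\ge0}f(\theta)+C\oint_{\partial\cD}|f(\zeta)|\,|d\zeta| .
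\end{equation}

\medskip
\noindent{\bf Upper bound.} The holomorphic maps of the upper half-plane with $\Im\zeta(x)\ge\Im x$ and $|\zeta(\mathrm i)|\le C$ form a compact family with no constant member. By Hurwitz's theorem, $\zeta(\cK_A)$ therefore contains a closed disc $\cD$ centered at $\zeta_0=\zeta(\mathrm i)$ whose radius is a constant in $(0,1/2]$. Put
\[
r(\theta)=\frac{\theta}{(\theta-\zeta_0)(\theta-\bar\zeta_0)} .
\]
Both $r$ and $\theta r$ are bounded by $C$ on $\partial\cD$. On the real line, $r$ has the sign of $\theta$. There is a constant $C_1$ such that $|r|\ge3|\theta|/C_1$ on $[-\Theta,\Theta]$ and $\theta r\ge1/C_1$ on $[\Theta,\infty)$.

For a real $L\ge1$ and an integer $j\ge3$, let $\tau=C_1j^2/L^2$ and
\[
f_1=\sin^4(L\sqrt r),\qquad f_2=(1-g)^2,\qquad g=\left\{\frac{\sin(L\sqrt r/j)}{L\sqrt r/j}\right\}^{2j}e^{-L\theta r}.
\]
The functions $f_1$ and $f_2$ are entire in $r$ and $\theta r$, and they are admissible. They are nonnegative on $\R$, at most $1$ on $[0,\infty)$, and bounded by $e^{C_2L}$ on $\partial\cD$, with $C_2$ independent of $j$. Choose $L=1+\log(m+2)/(2C_2)$. The last term of \eqref{key} is then at most $C\sqrt{m+1}$.

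On $[-\Theta,0]$ we have $f_1=\sinh^4(L\sqrt{|r|})$. So \eqref{key} gives
\begin{equation}\label{neg}
\sum_{i:\,\theta_i<0}\sinh^4\big(j\sqrt{|\theta_i|/\tau}\big)\le C(m+1).
\end{equation}
Next suppose that $u:=\theta_{m+1}>0$. Since $(\sin y/y)^2\le(1+y^2/3)^{-1}$ for real $y$, we have $g\le(1+\theta/\tau)^{-j}$ on $[0,\Theta]$. Also $g\le e^{-L/C_1}$ on $[\Theta,\infty)$. It follows that
\[
f_2(\theta_i)\ge1-2(1+u/\tau)^{-j}-2e^{-L/C_1}\quad(i\le m),\qquad
f_2(\theta)\ge\frac{\theta^2}{(\tau+u)^2}\quad(0\le\theta\le u).
\]
By \eqref{key}, there is a constant $\epsilon>0$ such that
\begin{equation}\label{pos}
\sum_{i>m:\,\theta_i>0}\theta_i^2\le2m\tau^2(1+u/\tau)^{2-j}+C(\tau+\Theta)^2(m+1)^{1-2\epsilon}.
\end{equation}
If $u\le0$, the sum on the left is empty. There are three cases.

\emph{Case $k\ge p/2$.} Take $j=3$. Then \eqref{neg} and \eqref{pos} give $\sum_{i>m}\theta_i^2\le C(m+1)/L^4$.

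\emph{Case $k<p/2$ and $k\le p^{1-\epsilon}$.} Here $R(n,p,m)\ge ck/C$, and the bound $\sum_{i>m}\theta_i^2\le k\Theta^2$ suffices.

\emph{Case $p^{1-\epsilon}<k<p/2$.} Take $j=2+\lceil\log(p/k)\rceil$. Then $\tau\le C$, and $R(n,p,m)$ is of order $ck\tau^2$. The indices $i>m$ with $|\theta_i|\le2\tau$ contribute at most $4k\tau^2$. If $\theta_i<-2\tau$, the corresponding term of \eqref{neg} is at least $(\theta_i/\tau)^2\sinh^4j\ge(\theta_i/\tau)^2p/k$. So these indices contribute at most $Ck\tau^2$. If some $i>m$ has $\theta_i>2\tau$, then $(1+u/\tau)^{2-j}\le k/p$, and the right side of \eqref{pos} is at most $2k\tau^2+Ckp^{-\epsilon}\le Ck\tau^2$.

In each case \eqref{Dtheta} gives $D_m(\Sigma)\le CR(n,p,m)$.

\medskip
\noindent{\bf Lower bound.} Take $\mu=0$. Put $\eta=(1-2\alpha)/3$, $\gamma=\eta/2$ and $a=\gamma\sqrt{p/n}/\max(2,\sqrt{C_0})$.

We begin with a single component in dimension $d\ge p/4$. For $|x|\le a$, mix the laws $\mathcal N(0,I_d+xuu')^{\otimes n}$ over a uniform unit vector $u$. Let $\mathcal L_x$ be the density of this mixture with respect to the law for $x=0$. With $\tilde u$ an independent copy of $u$, a Gaussian integration gives
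\[
\E_0\mathcal L_x\mathcal L_{\tilde x}=\E\big(1-x\tilde x\langle u,\tilde u\rangle^2\big)^{-n/2}
=\sum_{j\ge0}\frac{(n/2)_j(1/2)_j}{(d/2)_j\,j!}\,(x\tilde x)^j .
\]
The $j$th coefficient is at most $\max(1,n/d)^j\le(\gamma/a)^{2j}$. Suppose that two priors for $x$ on $[-a,a]$ have the same moments up to an integer order $L\ge0$. Then the squared $L^2$ distance between the two mixed densities is at most $4\sum_{j>L}\gamma^{2j}$. Their total variation distance is therefore at most $2\gamma^{L+1}$.

Now let $1\le s\le k/2$ and $1\le J\le m/2+1$ be integers. Let $\pi_0$ and $\pi_1$ be laws on $[0,1]$ with the same moments up to order $L$. We define two priors for $\Sigma$. In both, the eigenvectors are Haar distributed, $k-s$ eigenvalues equal $1$, and $m+s-J$ eigenvalues equal $1+a$. The other $J$ eigenvalues are $1+a\xi_l$, where the $\xi_l$ are independent, with law $\pi_0$ under the first prior and $\pi_1$ under the second.

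One of the two constant blocks has size at least $p/4$. Change the law of the $\xi_l$ one at a time. At each step, condition on all the eigenvalues and eigenvectors except those of that block and of the index being changed. On the remaining subspace we are, after rescaling, in the one-component situation above. The rest of the data is independent of this part, and its law does not change. Hence the total variation distance between the two mixtures is at most $2J\gamma^{L+1}$.

To choose $\pi_0$ and $\pi_1$, let $q\in(0,1/2]$ and $L\ge1$, and put
\[
g_0=\tanh^2\Big\{\frac{\operatorname{arccosh}(2/q-1)}{2L}\Big\}.
\]
The Chebyshev polynomial of degree $L$ adapted to $[g_0,1]$ then has modulus $2/q-1$ at $0$. Lagrange extrapolation from its $L+1$ extreme points $x_l$ reads $P(0)=\sum_lw_lP(x_l)$ for $\deg P\le L$. The weights alternate in sign, so $\sum_l|w_l|=2/q-1$, while $\sum_lw_l=1$. Hence
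\[
\pi_0=q\delta_0+q\sum_lw_l^-\delta_{x_l},\qquad \pi_1=q\sum_lw_l^+\delta_{x_l}
\]
are probability laws with the same moments up to order $L$.

Fix $\Gamma\ge2$ with $\Gamma/(\Gamma-1)^2\le\eta$. If $m\ge4\Gamma$, take
\[
s=\min\big(\lfloor k/2\rfloor,\lfloor m/(4\Gamma)\rfloor\big),\quad J=\lceil m/2\rceil,\quad q=\Gamma s/J,\quad L=\lceil\log m\rceil .
\]
Then $2J\gamma^{L+1}\le\eta$. Under the first prior, $\cH_0$ holds as soon as $s$ of the $\xi_l$ vanish. By Chebyshev's inequality, this has probability at least $1-\eta$. Under the second prior, \eqref{twolevel} gives $D_m(\Sigma)\ge sa^2g_0^2/8$. Since $1/q\ge\max\{2,m/(\Gamma k)\}$, we have $g_0\ge C^{-1}\{\log(ep/k)/\log(m+2)\}^2$. Thus $D_m(\Sigma)\ge R(n,p,m)/C$.

If $m<4\Gamma$, the same conclusions hold with $s=J=1$, $L=0$, $\pi_0=\delta_0$ and $\pi_1=\delta_1$. In either case, a test with both errors at most $\alpha$ at separation $R(n,p,m)/C$ would give $1-\alpha\le\alpha+2\eta$, which is false. \qed

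\subsection{Proof of Theorem \ref{T2}}

Condition \eqref{dims} eventually holds for some $C_0$. Fix $\rho>1$, which will tend to $1$ at the end of each part.

\medskip
\noindent{\bf Lower bound.} Take $\mu=0$. In this part we let $c=p/n$, which is equivalent to $c_n$. Let $Z$ be a $p\times n$ standard Gaussian matrix. Independently of $Z$, let
\[
V=ug'\,1\{|g|^2\le\rho n\},
\]
where $u$ is uniform on the unit sphere of $\R^p$ and $g\sim\mathcal N(0,I_n)$ is independent of $u$. Let $\Psi$ be a function of a $p\times n$ matrix with $|\Psi|\le1$ and three bounded derivatives. For $\theta\ge0$, put $a=\sqrt c\,\theta$ and
\[
\phi(\theta)=\E\Psi(Z+\sqrt a\,V)=\E\{\Psi(Z)\mathcal L_\theta(Z)\},\qquad
\mathcal L_\theta(Z)=\E_V\,e^{\sqrt a\langle V,Z\rangle-a\|V\|_F^2/2}.
\]
As $V$ is bounded and has a symmetric law, these formulas extend $\phi$ to an entire function of $\theta$. For complex $\theta$ we have $\E|\mathcal L_\theta|^2=\E\exp(|a|\langle V,\tilde V\rangle)$, where $\tilde V$ is an independent copy of $V$.

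The odd moments of $\langle V,\tilde V\rangle$ vanish. A coordinate of a uniform unit vector in $\R^d$ has $2j$th moment at most $(2j-1)!!/d^j$. Hence
\[
\E\langle V,\tilde V\rangle^{2j}\le(\rho n)^{2j}\frac{\{(2j-1)!!\}^2}{(pn)^j}\le(2j)!\,\Big(\frac{\rho^2}{c}\Big)^j,
\qquad \E|\mathcal L_\theta|^2\le\sum_{j\ge0}(\rho|\theta|)^{2j}.
\]
The entries of $V$ are uncorrelated, with a common variance $\beta$. By the Cauchy--Schwarz inequality and Taylor's formula,
\begin{equation}\label{phi}
\sup_{|\theta|\le\rho^{-2}}|\phi(\theta)|\le(1-\rho^{-2})^{-1/2},\qquad \phi'(0)=\tfrac12\sqrt c\,\beta\,\E\nabla^2\Psi(Z),
\end{equation}
where $\nabla^2$ is the Laplacian.

Fix $t>0$, with nodes $y_j$ and weights $\omega_j,\omega_*$ as in Lemma \ref{extremal}. We may assume $\rho<1+\varepsilon(t)/t^2$. Put
\[
L=\frac{4\rho}{\pi}\log m,\qquad \vartheta(y)=\rho^{-2}\tanh^2(\sqrt y/L),\qquad a_j=\sqrt c\,\vartheta(y_j),\qquad m_1=m/\rho .
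\]
The function $\vartheta$ is holomorphic on $\mathcal P_{\pi L/4}$ and maps it into the disc $|\theta|\le\rho^{-2}$. Let the $N_j$ be independent Poisson variables with means $m_1\omega_j$, and let the $u_{jl}$ be independent uniform unit vectors. With $d_0=m_1\omega_*\vartheta'(0)\sqrt c\,\beta$, the two priors are
\[
\Sigma^{(0)}=(1+d_0)I_p+\sum_{j\ \mathrm{odd}}\sum_{l\le N_j}a_ju_{jl}u_{jl}',\qquad
\Sigma^{(1)}=I_p+\sum_{j\ \mathrm{even}}\sum_{l\le N_j}a_ju_{jl}u_{jl}' .
\]

We first show that they cannot be distinguished. Each component adds an independent term $\sqrt{a_j}\,ug'$ to the data matrix. Replacing these terms by copies of $\sqrt{a_j}\,V$ changes the law by at most $Cm\,\P(\chi^2_n>\rho n)=o(1)$ in total variation. After this replacement the data matrices are $Z+Y^{(0)}_1$ and $Z+Y^{(1)}_1$, for two independent L\'evy processes. The process $Y^{(1)}$ makes jumps $\sqrt{a_j}\,V$ at rate $m_1\omega_j$ for even $j$. The process $Y^{(0)}$ does so for odd $j$, and also has a Brownian part of variance $d_0$ per entry.

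Let $\mathcal A_0$ and $\mathcal A_1$ be their generators, and put $\Xi_s=Y^{(1)}_s+Y^{(0)}_{1-s}$. Then
\[
\frac d{ds}\E\Psi(Z+\Xi_s)=\E\,(\mathcal A_1-\mathcal A_0)\Psi(Z+\Xi_s).
\]
Condition on $\Xi_s$, define $\phi$ from the translate $\Psi(\cdot+\Xi_s)$, and let $\varphi=\phi\circ\vartheta$. By \eqref{phi} and the choice of $d_0$, the conditional expectation on the right equals
\[
m_1\Big[\sum_{j\ge0}(-1)^j\omega_j\{\varphi(y_j)-\varphi(0)\}-\omega_*\varphi'(0)\Big].
\]
By \eqref{quad} with $Y=\pi L/4$, its modulus is at most $Cme^{-\pi L/4}=Cm^{1-\rho}$, uniformly in $\Psi$ and $\Xi_s$. Integrate over $s\in[0,1]$ and take the supremum over $\Psi$. The total variation distance between the two mixtures tends to zero.

We next show that the priors are separated. The number of components of $\Sigma^{(0)}$ is Poisson with mean $m/\rho$, so $\cH_0$ holds with probability tending to one. The number of components of $\Sigma^{(1)}$ is
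\[
J=\{1+o_P(1)\}\,\frac m\rho\Big\{1+\frac{\varepsilon(t)}{t^2}\Big\},
\]
and each has strength at least $a_0\sim\sqrt c\,t/(\rho L)^2$. Since $J=o_P(p)$, Proposition \ref{DS} shows that the Gram matrix of their directions tends to the identity in operator norm. Thus $J$ eigenvalues of $\Sigma^{(1)}$ are at least $1+a_0\{1-o_P(1)\}$, and the others equal $1$. By \eqref{twolevel},
\[
D_m(\Sigma^{(1)})\ge\{1-o_P(1)\}(J-m)a_0^2
=\{1-o_P(1)\}\,\frac{\{t^2+\varepsilon(t)\}/\rho-t^2}{\rho^8}\Big(\frac\pi4\Big)^4\frac{cm}{\log^4m}.
\]
Let $\rho\downarrow1$, and then take the supremum over $t$. This proves the lower bound. With Theorem \ref{T1}, it also shows that $\varepsilon_*<\infty$.

\medskip
\noindent{\bf Upper bound.} We apply \eqref{key} with a larger domain $\cD$. Let
\[
\xi(\theta)=\frac{\theta}{1+(\theta/\rho)^{2l}},\qquad
r_*(\theta)=\rho\operatorname{artanh}^2\sqrt{\xi(\theta)/\rho},\qquad \chi(\theta)=\frac1{1+\theta^2/4},
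\]
where the integer $l$ is so large that $(1-\rho^{-2l})^{-1}<\rho$. Then $|\xi|<\rho$ on the closed unit disc and on $\R\cup\{\infty\}$. On the open set $\{|\xi|<\rho\}$, the function $r_*$ is holomorphic and $|\Im\sqrt{r_*}|\le\pi\sqrt\rho/4$. On $\R$ it has the sign of $\theta$, and $r_*'(0)=1$.

The part of $\{|\xi|\ge\rho\}$ in the upper half-plane is a compact subset of $\mathcal O=\{\zeta:|\zeta|>1,\ \Im\zeta>0\}$. Choose a smooth closed Jordan domain $\cD\subset\mathcal O$ whose interior contains this set and the point $2\mathrm i$. The map $\mathcal J(\zeta)=\zeta+1/\zeta$ sends $\mathcal O$ conformally onto the upper half-plane. Choose $A$ so that $\mathcal J(\cD)$ lies in the interior of $\cK_A$, and then choose $b$ and $B$ as in Subsection 4.2.

Consider any sequence of covariance matrices and samples for which $\mathcal G$ holds and $T_n<B$. We keep the notation of Subsection 4.2, but now set $L=4\log m/(\pi\rho)$. By \eqref{Dtheta}, it suffices to prove
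\begin{equation}\label{goal}
\limsup\ \frac{L^4}{m}\sum_{i>m}\theta_i^2\le\varepsilon_* ,
\end{equation}
since this gives $D_m(\Sigma)\le\{\rho^4C_*+o(1)\}cm/\log^4m$.

We first check that $\cD\subset\zeta(\cK_A)$. For $x\in\cK_A$, $z=z_v(x)$ and $w=w(z)$,
\[
\sum_j\frac z{z-\lambda_j}=p-N+\frac{Nz}w,\qquad \int\frac{w\,dH(\ell)}{w-\ell}=\frac{pw}{w-v}+O(m/\sqrt c).
\]
The left sides differ by less than $B/\sqrt c$. Solving for $z$ and rescaling gives $x=\mathcal J(\zeta(x))+O(m/p)$, uniformly on $\cK_A$. Eventually $\Im\mathcal J(\zeta(x))>0$, so $\zeta(x)\in\mathcal O$. By Rouch\'e's theorem, $\mathcal J\circ\zeta$ then takes every value of $\mathcal J(\cD)$ on $\cK_A$. This proves the inclusion.

Fix $t>0$, take $F$ from Lemma \ref{extremal}, and put
\[
f=\chi\,F(L^2r_*)+(1-\chi)\,t^2 .
\]
This function is admissible, and $f\le t^2+\varepsilon(t)$ on $[0,\infty)$. On $\partial\cD$ we have $|f|\le Ce^{\pi L\sqrt\rho/4}=Cm^{1/\sqrt\rho}=o(m)$. We claim that
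\[
f(\theta)\ge\{1-o(1)\}\{\min(L^2\theta,t)\}^2\qquad\text{uniformly on }[-\Theta,\infty).
\]
Indeed, fix a small $\eta>0$. On $[-\eta,\eta]$, both $\chi$ and $r_*/\theta$ are $1+O(\eta)$, and Lemma \ref{extremal}(i) gives the bound with the factor $1-O(\eta)$. On $[\eta,1/\eta]$, eventually $L^2r_*\ge t$, so $f\ge t^2$. On $[1/\eta,\infty)$, we have $f\ge(1-4\eta^2)t^2$. On $[-\Theta,-\eta]$, $f/L^4\to\infty$ uniformly. The claim follows, and \eqref{key} yields
\begin{equation}\label{sharp}
\sum_{i=1}^p\{\min(L^2\theta_i,t)\}^2\le m\{t^2+\varepsilon_*+o(1)\}\qquad\text{for each fixed }t>0.
\end{equation}

Passing to a subsequence, assume that $L^2\theta_{m+1}\to t_\infty\in[-\infty,\infty]$.

If $t_\infty\le0$, discard the first $m$ terms of \eqref{sharp}. The others are eventually $L^4\theta_i^2$, and \eqref{goal} follows by letting $t\downarrow0$.

If $0<t_\infty<\infty$, take $t=t_\infty$. Each of the first $m$ terms is at least $t^2-o(1)$. Each of the others is at least $\{1-o(1)\}L^4\theta_i^2$, uniformly in $i$. Again \eqref{goal} follows.

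If $t_\infty=\infty$, take $t=1$. The first $m$ terms eventually equal $1$, so $L^4\sum_{\theta_i<0}\theta_i^2\le m\{\varepsilon_*+o(1)\}$. For the positive terms, use \eqref{pos} with $j=3$. There $\tau$ is of order $\log^{-2}m$, so $u/\tau\to\infty$ and the right side is $o(m/\log^4m)$. This proves \eqref{goal}. \qed

\subsection{Proof of Theorem \ref{T3}}

Let $W_{p,N}$ be a standard Wishart matrix of order $p$ with $N$ degrees of freedom, divided by $N$. By Bartlett's decomposition, $\log\det W_{p,N}$ has bounded variance and mean $\xi_{p,N}=\sum_{i=0}^{p-1}\E\log(\chi^2_{N-i}/N)$. Moreover,
\[
\xi_{k,N-m}-\xi_{p,N}=k\log\frac N{N-m}-\sum_{i=0}^{m-1}\E\log(\chi^2_{N-i}/N)=cm+o(m).
\]

Under $\cH_0$, let $\ell_1=\dots=\ell_m\to\infty$ with $n$, $p$ and $\sigma^2$ fixed. By block inversion of $S_n$, its last $k$ eigenvalues converge to those of a Schur complement, which is distributed as a multiple of $W_{k,N-m}$. So $U_n$ converges in law to $k\log(k^{-1}\tr W_{k,N-m})-\log\det W_{k,N-m}$. This limit exceeds $u_n$ with probability at most $\alpha$, and it equals $-\xi_{k,N-m}+O_P(1)$ as $n\to\infty$. Hence
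\[
u_n\ge-\xi_{p,N}-cm-o(m).
\]

Now let $pe_n^2=a\,d(c)\,m$, so that $e_n\to0$. Take $\Sigma$ with $\lfloor p/2\rfloor$ eigenvalues $1+e_n$, as many eigenvalues $1-e_n$, and one eigenvalue $1$ if $p$ is odd. Then $D_m(\Sigma)\sim pe_n^2$, $\log\det\Sigma\sim-pe_n^2/2$ and $\tr S_n=p+O_P(1)$. By Proposition \ref{DS} and the Mar\v cenko--Pastur law, both $\lambda_1$ and $\lambda_m$ tend in probability to $\lambda_+=(1+\sqrt c)^2$. Therefore
\begin{align*}
U_n&=k\log\widehat\sigma^2+\sum_{j\le m}\log\lambda_j-\log\det S_n\\
&=-m(\lambda_+-1-\log\lambda_+)+\tfrac12a\,d(c)\,m-\xi_{p,N}+o_P(m).
\end{align*}
Since $\lambda_+-1-\log\lambda_+=c+2d(c)$, the theorem follows. \qed

\subsection{Complementary proofs}

For Lemmas \ref{pilot} and \ref{MP} we may take $\Sigma$ diagonal and $S_n=\Sigma^{1/2}ZZ'\Sigma^{1/2}/N$, where $Z$ is a $p\times N$ standard Gaussian matrix with rows $g_1',\dots,g_p'$.

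\subsubsection*{Proof of \eqref{misfit} and \eqref{twolevel}}

Let $\Sigma_0\in\cH_0$ have noise variance $v$. The norm in \eqref{misfit} equals that of $\Sigma^{1/2}\Sigma_0^{-1}\Sigma^{1/2}-I=(\Sigma/v-I)-P$, where $P$ is positive semidefinite of rank at most $m$. By the Hoffman--Wielandt inequality, its square is at least $\sum_{i>m}(\ell_i/v-1)^2$. This sum is minimal at $v=\sum_{i>m}\ell_i^2/\sum_{i>m}\ell_i\le\ell_{m+1}$. Equality is obtained by replacing the last $k$ eigenvalues of $\Sigma$ by this $v$.

In the situation of \eqref{twolevel}, the sum is at least $(k-s)(1-1/v)_+^2+s\{(1+a)/v-1\}_+^2$. This expression attains its minimum on $[1,1+a]$, where it is at least $s(k-s)a^2/(kv^2)$. \qed

\subsubsection*{Proof of Lemma \ref{pilot}}

Let $W=ZZ'/N$, and let $W_1$ be its leading block of order $m+1$. The min-max principle gives
\[
\lambda_{\min}(W_1)\le\lambda_{m+1}/\ell_{m+1}\le\lambda_{\max}(W),\qquad
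\lambda_{\min}(W)\le\lambda_p/\ell_p\le\lambda_{\max}(W).
\]
By Proposition \ref{DS} with $x=x(\alpha)$, with probability at least $1-\alpha/2$ we have $\|W-I\|\le C\sqrt c$ and
\[
\lambda_{\min}(W_1)^{1/2}\ge1-(\sqrt{m+1}+x)/\sqrt N .
\]
The subtracted term is at most $(1+x)\sqrt c$. By \eqref{dims}, it is also bounded away from $1$ once $N\ge N_0(\alpha,C_0)$. This proves the lemma for $N\ge N_0$. Only finitely many triples $(N,p,m)$ remain. For each of them $W_1$ is almost surely invertible, so it suffices to increase $b$. \qed

\subsubsection*{Proof of Lemma \ref{MP}}

Let $G=(N^{-1}\sum_i\ell_ig_ig_i'-z)^{-1}$, so that $\us=N^{-1}\tr G$. On $\mathcal Z_M$ we have $M^{-2}\le|z|\le C$, and
\[
|1+z\us|=\Big|\frac1N\sum_{j=1}^p\frac{\lambda_j}{\lambda_j-z}\Big|\le C\sqrt c,\qquad
\Im\us\ge\frac{N-m}{N}\,\frac{\Im z}{(\lambda_{m+1}+|z|)^2}.
\]
Use the first bound when $c$ is below a small constant, and the second otherwise. This gives $|\us|\ge1/C$ on the event \eqref{G1}. Part (i) follows from $w-z=-(1+z\us)/\us$. The event \eqref{G1} has probability at least $3/4$, so taking expectations in the two bounds shows likewise that $\bar s=\E\us$ satisfies $|\bar s|\ge1/C$.

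For (ii), note that $\cE_{H_\Sigma}$ is holomorphic in the upper half-plane. By the mean value property on discs of radius $\sqrt c/(2M)$, the supremum of its modulus over $\mathcal Z_M$ is at most $C$ times its average modulus over $\mathcal Z_{2M}$. As $M$ is arbitrary, it suffices to prove $\E|\cE_{H_\Sigma}(z)|\le C/\sqrt c$ for each fixed $z\in\mathcal Z_M$.

Let $G_i$ be the resolvent with the $i$th term removed. Put
\[
q_i=\frac{g_i'G_ig_i}N,\qquad \dot q_i=\frac{g_i'G_i^2g_i}N,\qquad \beta_i(q)=\frac1{1+\ell_iq},\qquad d_i=\tr G_i-\tr G .
\]
The Sherman--Morrison formula gives
\begin{equation}\label{SM}
\sum_{j=1}^p\frac z{z-\lambda_j}=p-N(1+z\us)=\sum_{i=1}^p\beta_i(q_i),\qquad d_i=\ell_i\dot q_i\beta_i(q_i).
\end{equation}
Since $|\dot q_i|\le\Im q_i/\Im z$, we have $|d_i|\le C/\sqrt c$. Each $q\in\{q_i,\us,\bar s\}$ satisfies $\Im(zq)\ge0$. Hence
\begin{equation}\label{beta}
|\beta_i(q)|\le\frac{|z|}{\Im z}\le\frac C{\sqrt c},\qquad |\ell_i\beta_i(\bar s)|=\frac{|1-\beta_i(\bar s)|}{|\bar s|}\le\frac C{\sqrt c}.
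\end{equation}

Write $\E_i$ and $\Var_i$ for the mean and variance over $g_i$ alone. We have $\|G_i\|_F^2\le N|z|^{-2}+p(\Im z)^{-2}\le CN$. Therefore $\Var_iq_i\le C/N$ and $\Var_i\dot q_i\le C/(Nc)$, while $\E_iq_i=\us+d_i/N$. The Efron--Stein inequality reads
\[
\Var(\tr G)\le\sum_{i=1}^p\E\Var_id_i .
\]
The bound on $|d_i|$ first gives $\Var\us\le C/N$, and so $\E|q_i-\bar s|^2\le C/N$. Next, \eqref{SM} can be rearranged as $d_i=\ell_i\beta_i(\bar s)\{\dot q_i-d_i(q_i-\bar s)\}$. With \eqref{beta}, this gives $\E\Var_id_i\le C/(Nc^2)$. A second use of the Efron--Stein inequality yields
\begin{equation}\label{conc}
N\,\E|\us-\bar s|\le C/\sqrt c .
\end{equation}

Since $w/(w-\ell_i)=\beta_i(\us)$, it follows from \eqref{SM} that
\[
\cE_{H_\Sigma}(z)=-Nz(\us-\bar s)+\sum_i\{\beta_i(\bar s)-\beta_i(\us)\}+\sum_i\E\{\beta_i(q_i)-\beta_i(\bar s)\}.
\]
We have $\beta_i(\bar s)-\beta_i(\us)=(\us-\bar s)\ell_i\beta_i(\bar s)\beta_i(\us)$. By \eqref{beta}, the first two terms are therefore at most $CN|\us-\bar s|$ in modulus, and \eqref{conc} applies. For the third, write
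\[
\beta_i(q_i)-\beta_i(\bar s)=-(q_i-\bar s)\,\ell_i\beta_i(\bar s)^2+(q_i-\bar s)^2\,\ell_i^2\beta_i(\bar s)^2\beta_i(q_i).
\]
As $|\E q_i-\bar s|\le C/(N\sqrt c)$, each expectation is at most $C/(Nc^{3/2})$ in modulus. Their sum is at most $C/\sqrt c$. \qed

\subsubsection*{Proof of Lemma \ref{extremal}}

(i) The growth bound follows from \eqref{asym}. By Proposition \ref{Lame}, $F(0)=F'(0)=0$, and $F(y_j)$ equals $t^2$ for even $j$ and $t^2+\varepsilon(t)$ for odd $j$. The function $F$ is monotone between its critical points. So it increases from $0$ to $t^2$ on $[0,t]$, and stays in $[t^2,t^2+\varepsilon(t)]$ afterwards.

Since $F'$ has order $1/2$, we have $\sum_j1/y_j<\infty$, and Hadamard's theorem gives $F'(y)=F''(0)\,y\,\Pi(y)$ with $\Pi(y)=\prod_{j\ge1}(1-y/y_j)$ and $F''(0)>0$. Hence
\[
F(y)/y^2=F''(0)\int_0^1x\,\Pi(xy)\,dx .
\]
The right side is decreasing on $(-\infty,t]$, equals $1$ at $t$, and tends to infinity at $-\infty$. This proves (i).

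(ii) Let $Q(y)=y(y-t)F'(y)$. It has a double zero at $0$, simple zeros at $y_0<y_1<\cdots$, and no others. Also $Q'(y_0)>0$. So $\omega_j=(-1)^j/Q'(y_j)$ and $\omega_*=1/\{tF''(0)\}$ are positive.

By Cauchy's estimates, \eqref{asym} may be differentiated in the variable $\sqrt y$. This has two consequences. First, $|\cos\sqrt{y_j}|\to1$ implies that $|F''(y_j)|$ is of order $1/y_j$. Thus $\omega_j=O(1/y_j)$, and the weights are summable. Second,
\[
|Q(y)|\ge C^{-1}|y|^{3/2}e^{|\Im\sqrt y|}
\]
whenever $|y|$ is large and $\sqrt y$ is at distance at least $1$ from $\pi\mathbb Z$.

The expression inside the modulus in \eqref{quad} is the sum of the residues of $\{\varphi(y)-\varphi(0)\}/Q(y)$. Integrate this function over the boundary of $\mathcal P_Y\cap\{|\Re\sqrt y|\le\pi(l+\frac12)\}$, where $l$ is an integer. With $y=\xi^2$, we have $|y|^{-3/2}|dy|=2|\xi|^{-2}|d\xi|$. The closing arc therefore contributes $o(1)$ as $l\to\infty$. The rest contributes at most
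\[
Ce^{-Y}\sup_{\mathcal P_Y}|\varphi|\int_\R\frac{dx}{x^2+Y^2},
\]
which proves \eqref{quad}.

Finally, take $\varphi=F$ in \eqref{quad} and let $Y\to\infty$. The right side is $O(1/Y)$, so
\[
t^2\sum_{j\ \mathrm{even}}\omega_j=\{t^2+\varepsilon(t)\}\sum_{j\ \mathrm{odd}}\omega_j .
\]
Dividing all the weights by $\sum_{j\ \mathrm{odd}}\omega_j$ completes the proof. \qed

\section{Conclusions}

We have determined how well the fit of a PPCA model can be tested when nothing is assumed about the strengths of its components. The boundary is known up to constants for every $m$ satisfying \eqref{dims}, and exactly when $1\ll m\ll p$. Checking a model with many components is much harder than the chi-squared theory suggests. Even so, fitting the Mar\v cenko--Pastur equation detects misfits that are smaller, by a factor of order $\log^4m$, than some that the LRT misses.

The results are proved for Gaussian data, and they do not cover $p/n\to\infty$. The constants $b$ and $B$ supplied by the proofs are conservative, and we have not studied the test by simulation. A sharp finite-sample calibration of $T_n$ remains to be found.

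\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Bai, Z. and Silverstein, J. W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.
\item Bartlett, M. S. (1950). Tests of significance in factor analysis. \emph{Brit. J. Psychol. Statist. Sect.} 3, 77--85.
\item Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli} 19, 2359--2388.
\item Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. \emph{Ann. Statist.} 47, 93--126.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366. North-Holland.
\item El Karoui, N. (2008). Spectrum estimation for large dimensional covariance matrices using random matrix theory. \emph{Ann. Statist.} 36, 2757--2790.
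\item Fanizza, M., O'Donnell, R. and Wadhwa, C. (2026). Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.
\item Lawley, D. N. (1956). Tests of significance for the latent roots of covariance and correlation matrices. \emph{Biometrika} 43, 128--136.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
\item Magnus, W. and Winkler, S. (1966). \emph{Hill's Equation}. Interscience.
\item Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. \emph{IEEE Trans. Inform. Theory} 54, 5113--5129.
\item Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41, 1204--1231.
\item Passemier, D., Li, Z. and Yao, J. (2017). On estimation of the noise variance in high-dimensional probabilistic principal component analysis. \emph{J. R. Stat. Soc. B} 79, 51--67. Theorem numbers refer to arXiv:1308.3890.
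\item Schott, J. R. (2006). A high-dimensional test for the equality of the smallest eigenvalues of a covariance matrix. \emph{J. Multivariate Anal.} 97, 827--843.
\item Th\'epaut, S. and Verzelen, N. (2021). Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551.
\item Virta, J. (2021). Testing for subsphericity when $n$ and $p$ are of different asymptotic order. arXiv:2101.09711.
\item Whittaker, E. T. and Watson, G. N. (1927). \emph{A Course of Modern Analysis}, 4th ed. Cambridge University Press.
\item Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47, 857--883.
\end{list}

\end{document}
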